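# The Cost in Retraining of Improving on the Bayesian AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form Bayesian AUC (CBAUC) estimates the area under the ROC curve of a linear classifier without retraining it. We determine how much accuracy can be gained from $k$ additional runs of an arbitrary training algorithm. The two classes are Gaussian in dimension $P$, with an unknown common covariance. One has $N$ samples, and the error is averaged over sizes $n,\dots,2n-1$ of the other, where $n\le N$. For all $P,n,N$ and $k$, the minimax mean absolute error is, up to universal constants,
$$\min\Big\{1,\ \sqrt{P/N}+\sqrt{P/((k+1)n)}+P^{1/4}/\sqrt n\Big\}.$$
Retraining therefore improves the rate only for imbalanced classes, and stops helping after about $\min\{N/n,\sqrt P\}$ runs. At a single prescribed sample size, the same dependence on $k$ holds up to $k\approx P^{1/4}$ when $N$ is large, but the last term rises to at least $P^{1/3}/\sqrt n$.

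## 1. INTRODUCTION

When data are scarce, a classifier has to be assessed on the sample that trained it. Cross-validation does this by running the training algorithm again on parts of the sample. Bayesian estimators of the error [1] and of the ROC curve [2] avoid these refits. Hassan, Huttunen, Niemi and Tohka [3] derived such an estimator for the area under the curve (AUC) of any linear classifier under Gaussian classes. They found it faster than cross-validation, and more accurate when the model holds. They also observed an optimistic bias, and proposed class imbalance as a subject for further study.

This leaves open how much accuracy the saving in computation costs. If the smaller class has $n$ samples, uniform convergence gives a plug-in formula an error of order $\sqrt{P/n}$ for every training algorithm. Sharper analyses concern particular algorithms, such as logistic regression [4], or cross-validation of the majority rule [5]. We know of no published improvement on $\sqrt{P/n}$ for arbitrary algorithms in this model.

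Several kinds of lower bound are related. Luo and Barber [6] prove limits for black-box tests of an algorithm's expected risk, and we adopt their model of access to the algorithm. Their bounds are distribution-free and do not vary with the number of refits. Gastpar et al. [7] show that the error of an overparameterized learner can be impossible to estimate. Estimating the mean of a selected population is a classical special case of our problem [8]. The closest construction to ours is due to Elder [9], who used error-correcting codes to make a posterior unusually uncertain in one direction. None of these works gives the rates below.

In this paper, we find the trade-off between refits and accuracy, without logarithmic gaps. The lower bound comes from three training algorithms. One hides its behavior in a block of features that $k$ refits are likely to miss. The other two search a family of random codes for one that lies at its decoding threshold. An explicit estimator, which corrects the minority mean along the directions returned by the refits, matches these bounds.

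## 2. AUC ESTIMATION WITH REFITS

A dataset $D_m$ consists of $N$ samples from class 1, with law $\mathcal N(\mu_1,\Sigma)$, and $m$ samples from class 2, with law $\mathcal N(\mu_2,\Sigma)$, all independent. We call these the majority and minority classes. The parameter $\theta=(\mu_1,\mu_2,\Sigma)$ is unknown, and $\Sigma$ is positive definite. As in [3], weights $w\in\mathbb R^P$ have
$$\mathrm{AUC}(w\mid\theta)=\Phi\Big(\frac{w^T(\mu_2-\mu_1)}{\sqrt{2w^T\Sigma w}}\Big),$$
and we put $\mathrm{AUC}(0\mid\theta)=1/2$. A *learner* is a Borel map $L$ from finite labelled datasets to $\mathbb R^P$.

**Definition 1.** A *$k$-refit estimator* $T$ receives $D_m$, $L(D_m)$ and an independent random seed. It evaluates $L$ on at most $k$ further datasets and returns a number. These datasets may be real or synthetic, of any size, and chosen adaptively. For integers $1\le\Delta\le n\le N$, let
$$R_k(\Delta)=\inf_T\ \sup_{L,\theta}\ \frac1\Delta\sum_{m=n}^{n+\Delta-1}\mathbb E\,\big|T-\mathrm{AUC}(L(D_m)\mid\theta)\big|. \tag{1}$$

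The experiments in [3] plot mean absolute error against training size, and Eq. (1) is the average height of such a curve over $\Delta$ sizes. At each size, the estimator has only the data on which the classifier was trained. The choice $\Delta=1$ gives the usual minimax risk. CBAUC has $k=0$, and five-fold cross-validation has $k=5$.

Throughout, $c$ and $C$ are positive universal constants, $\asymp$ means equality up to such constants, and $|\cdot|$ is the Euclidean norm. We use two standard facts. First,
$$R_k(\Delta)\ge c/\sqrt n. \tag{2}$$
Indeed, take $L\equiv e_1$, $\Sigma=I$, $\mu_1=0$ and $\mu_2=\pm e_1/(4\sqrt n)$. The two data laws have Kullback–Leibler divergence at most $1/4$, and the two AUCs differ by at least $c/\sqrt n$. Le Cam's two-point bound gives Eq. (2), even if $L$ is known.

Second, for $M\ge d$, all singular values of an $M\times d$ standard Gaussian matrix lie in
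$$\big[\sqrt M-\sqrt d-x,\ \sqrt M+\sqrt d+x\big] \tag{3}$$
with probability at least $1-2e^{-x^2/2}$ [10, Theorem II.13].

### 2.1. Lower Bound from the Number of Refits

**Lemma 1.** $R_k(\Delta)\ge c\min\{1,\sqrt{P/((k+1)n)}\}$.

*Proof.* Put $K=2(k+1)$. If $P<K$, the claim follows from Eq. (2). Otherwise, take $K$ disjoint blocks of $d=\min\{\lfloor P/K\rfloor,n\}$ coordinates. Fix an estimator $T$. We draw a random pair $(L,\theta)$ on which its expected error is at least $c\sqrt{d/n}$ for every $m$ in Eq. (1).

Let $\Sigma=I$ and $\mu_1=0$. The blocks $\beta_1,\dots,\beta_K$ of $\mu_2$ are independent $\mathcal N(0,I_d/n)$ vectors, and its other coordinates are zero. For any dataset $D$ with $m'$ minority samples, let $b_j(D)$ be block $j$ of their sum, divided by $n+m'$. Given $D_m$, the blocks $\beta_j$ are independent with laws $\mathcal N(b_j(D_m),I_d/(n+m))$.

The set of all datasets is a countable union of Euclidean spaces. Partition each into cubes of side $\eta$, and give the cubes independent uniform labels in $\{1,\dots,K\}$. Write $\lambda(D)$ for the label of $D$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$, and define
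$$L(D)=\sigma_j\big(\beta_j-b_j(D)\big)\quad\text{on block }j=\lambda(D),$$
with zeros elsewhere.

Let $J=\lambda(D_m)$, and let $E$ be the event that $T$ submits no dataset $D\ne D_m$ with label $J$. We claim that $\Pr(E)\ge1/2$ when $\eta$ is small. Consider an ideal experiment in which each distinct dataset gets a fresh uniform label when it first occurs. There $\Pr(E^c)\le k/K<1/2$. The real experiment can be generated by labelling each cube when it first occurs. With a common sequence of labels, the two experiments agree unless two distinct datasets of the ideal experiment share a cube. The ideal experiment has at most $k+1$ datasets and does not depend on $\eta$, so this probability tends to zero with $\eta$. One choice of $\eta$ serves all the finitely many $m$.

Write $b=b_J(D_m)$ and $w=\sigma_J(\beta_J-b)$. Condition on $D_m$, the labels, the seed, $(\beta_j,\sigma_j)_{j\ne J}$ and $w$. These determine whether $E$ occurs, and they determine $T$ on $E$. The sign $\sigma_J$ is still uniform, because $\beta_J-b$ has a symmetric law given $D_m$. Since $\beta_J=b+\sigma_Jw$, the target equals
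$$\Phi\Big(\frac{w^Tb/|w|+\sigma_J|w|}{\sqrt2}\Big).$$
On $E\cap\{|b|^2+|w|^2\le8\}$, the conditional expected error is therefore at least $c|w|$.

The label $J$ is independent of $(\mu_2,D_m)$. Hence $\mathbb E(|b|^2+|w|^2)=d/n\le1$, and $|b|^2+|w|^2>8$ has probability at most $1/8$. Also $(n+m)|w|^2\sim\chi_d^2$, and Chernoff's bound gives
$$\Pr(\chi^2_d\le d/200)\le(e/200)^{d/2}\le1/8.$$
With probability at least $1/4$, the conditional error is thus at least $c\sqrt{d/n}$. ∎

### 2.2. Lower Bounds for a Known Learner

The learner in Lemma 1 depends on the true mean, which is permitted because it is a black box. The next two learners are fixed in advance and may be fully known to the estimator.

Let $d\ge128$, and let $A$ be a positive definite $d\times d$ matrix with $\frac12I\preceq A^2\preceq6I$. Consider the observation $y=At+z$, where $z\sim\mathcal N(0,I_d)$. When $t\sim\mathcal N(0,I_d)$, write $f(y)$ for the density of $y$ and $\mathcal N(g(y),V)$ for the posterior of $t$, so that $V=(I+A^2)^{-1}$. Put
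$$\ell(t,y)=\frac{p(y\mid t)}{f(y)},\qquad H(A)=\tfrac12\log\det(I+A^2).$$

A random code becomes decodable roughly when the information density $\log\ell$ exceeds the logarithm of its size [11]. We use one code for each integer that $\log\ell$ is likely to be near.

Let $\mathcal J$ be a finite set of positive integers. Independently for each $j\in\mathcal J$, do the following. Draw a codebook $\mathcal C_j$ of $M_j=\lceil e^j\rceil$ independent $\mathcal N(0,I_d)$ vectors. With probability $1/2$, let $t_j$ be a uniform element of $\mathcal C_j$, and otherwise let it be a fresh $\mathcal N(0,I_d)$ vector. Observe $y_j=At_j+z_j$.

Call $j$ *ambiguous, with witness* $a\in\mathcal C_j$, if
$$\ell(a,y_j)\ge M_j/2,\qquad \sum_{a'\in\mathcal C_j}\ell(a',y_j)\le5M_j, \tag{4}$$
$$|a|^2\le2d,\qquad|g(y_j)|^2\le2d,\qquad|a-g(y_j)|^2\ge d/14. \tag{5}$$
These conditions can be checked from $A$, $\mathcal C_j$ and $y_j$.

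**Lemma 2.** *Suppose $\mathcal J$ contains every integer in $[H(A)-2\sqrt d-1,\ H(A)+2\sqrt d]$. Then some $j$ is ambiguous with probability at least $1/9$.*

*If $j$ is ambiguous with witness $a$, let $u$ be the unit vector along $a-g(y_j)$. Given all codebooks and observations, each of the events*
$$\{t_j=a\},\qquad\big\{u^Tt_j\le u^Ta-\sqrt{d/14},\ \ |t_j|^2\le12d\big\} \tag{6}$$
*has probability at least $1/24$.*

*Proof.* The integers in the statement are positive, since $H(A)\ge d/5$. Let $t\sim\mathcal N(0,I_d)$ and $y=At+z$. Then
$$\log\ell(t,y)=H(A)+\tfrac12\big(y^T(I+A^2)^{-1}y-|z|^2\big).$$
In an eigenbasis of $A$, the last term is a sum of $d$ independent variables of the form $(X^2-Z^2)/2$, with $X,Z$ standard and jointly Gaussian. Each has mean zero and variance $1-\mathrm{corr}(X,Z)^2\le1$. By Chebyshev's inequality, $|\log\ell-H(A)|\le2\sqrt d$ with probability at least $3/4$.

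The vectors $t$, $g(y)$ and $t-g(y)$ are centered Gaussian, with covariances $I$, $I-V$ and $V\succeq I/7$. Chebyshev's inequality for $\chi_d^2$ shows that Eq. (5) fails for $(a,y_j)=(t,y)$ with probability at most $(2+2+8)/d\le1/4$.

Now condition on $t_j$ being the codeword with a specified index. The pair $(t_j,y_j)$ has the law of $(t,y)$. The other codewords are independent of this pair, and each satisfies $\mathbb E[\ell(a',y_j)\mid t_j,y_j]=1$. Their total contribution to the sum in Eq. (4) is thus at most $2M_j$ with conditional probability at least $1/2$. If also $j\le\log\ell(t_j,y_j)<j+1$, then Eq. (4) holds with $a=t_j$. The probability $p_j$ that $j$ is ambiguous therefore satisfies
$$p_j\ge\tfrac14\Pr\big(j\le\log\ell(t,y)<j+1,\text{ and Eq. (5) holds for }(t,y)\big).$$
Summing gives $\sum_jp_j\ge\frac14(\frac34-\frac14)=\frac18$. By independence, some $j$ is ambiguous with probability at least $1-e^{-1/8}>1/9$.

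Given the codebook, the posterior of $t_j$ is proportional to
$$\mathcal N(g(y_j),V)+\frac1{M_j}\sum_{a'\in\mathcal C_j}\ell(a',y_j)\,\delta_{a'}.$$
By Eq. (4), the atom at $a$ has weight at least $1/12$, and the Gaussian component has weight at least $1/6$. Under that component, $u^Tt_j\le u^Tg(y_j)$ with probability $1/2$. Its second moment is at most $3d$, so $|t_j|^2>12d$ with probability at most $1/4$. Since $u^Tg(y_j)\le u^Ta-\sqrt{d/14}$, the second event in Eq. (6) has probability at least $\frac16\cdot\frac14$. ∎

We now place the codes in the minority mean, and then in the covariance.

**Lemma 3.** *There are learners $L_1$ and $L_2$, depending only on $P,n,\Delta,N$, with the following property. For every estimator, even one that knows the learner, the supremum over $\theta$ of the average error in Eq. (1) is at least*
$$c\min\Big\{1,\ \frac{P^{1/3}}{\sqrt n},\ \Big(\frac P{n\Delta}\Big)^{1/4}\Big\}\ \text{ for }L_1,\qquad c\min\Big\{1,\sqrt{\frac PN}\Big\}\ \text{ for }L_2.$$

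*Proof.* Both learners contain the codebooks. They compute $A$ and $(y_j)$ from the data, and find the first ambiguous $j$, its first witness, and the vector $u$. They return zero if this is not possible. In both constructions $(A,(y_j))$ is sufficient for $(t_j)$, so the conclusion of Lemma 2 also holds given the whole dataset.

Suppose the AUC values on the two events in Eq. (6) are at least $\gamma$ apart. Whenever an ambiguous index exists, every estimate then has conditional expected error at least $\gamma/24$. Suppose also that an ambiguous index exists with probability at least $c$ for each $m$. We can fix codebooks for which this probability, averaged over $m$, is still at least $c$. This fixes a learner and a prior on $\theta$ with average Bayes risk at least $c\gamma/24$. It remains to check these two suppositions. In each construction, if the stated $d$ is below 128, the claim follows instead from the constant learner in Eq. (2).

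*The learner $L_1$.* Take
$$d=\Big\lfloor\min\big\{n,\ (P/10)^{2/3},\ \sqrt{Pn/\Delta}\big\}\Big\rfloor.$$
Let $\Sigma=I$ and $\mu_1=0$. Give $\mu_2$ a block equal to $t_j/\sqrt n$ for each $j\in\mathcal J$, and zeros elsewhere. Let $y_j$ be $\sqrt m$ times block $j$ of the minority sample mean. Then $A=\sqrt{m/n}\,I$.

As $m$ varies, $H(A)=\frac d2\log(1+m/n)$ varies by at most $d\Delta/(4n)$. One set $\mathcal J$ with at most $d\Delta/(4n)+4\sqrt d+2$ elements therefore meets the hypothesis of Lemma 2 for every $m$. The blocks fit in $\mathbb R^P$, because
$$d\,|\mathcal J|\le\frac{d^2\Delta}{4n}+6d^{3/2}\le P.$$
The learner returns $u$ on block $j$ and zero elsewhere. Its AUC is $\Phi(u^Tt_j/\sqrt{2n})$. On both events in Eq. (6), the argument has absolute value at most $\sqrt6$. We may thus take $\gamma=c\sqrt{d/n}$.

*The learner $L_2$.* Take $d=\lfloor\min\{P/3,N/2016\}\rfloor$ and $\mathcal J=\{1,\dots,2d\}$. A sample consists of a block $x^{(0)}\sim\mathcal N(0,I_d)$, the scalar features
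$$x^{(j)}=t_j^Tx^{(0)}/\sqrt N+\zeta_j+\mathbf 1\{\text{class 2}\},\qquad j\in\mathcal J,$$
and $P-3d$ further features. The $\zeta_j$ and the further features are independent standard normals. The two classes are Gaussian with a common positive definite covariance.

Let $U$ be the $(N+m)\times d$ matrix whose rows are the blocks $x^{(0)}$. Let $v_j$ list the values of $x^{(j)}$ minus the class indicator. Given $U$, whose law does not depend on the parameters,
$$y_j=(U^TU)^{-1/2}U^Tv_j=At_j+z_j,\qquad A=(U^TU/N)^{1/2},$$
with independent standard Gaussian $z_j$. By Eq. (3) with $x=\sqrt d$, we have $\frac12I\preceq A^2\preceq6I$ with probability at least $1/2$. On this event $H(A)+2\sqrt d\le2d$, so Lemma 2 applies.

The learner returns the weights of the score $u^Tx^{(0)}+x^{(j)}$. This score has mean difference 1 and variance
$$S(t_j)=2+2u^Tt_j/\sqrt N+|t_j|^2/N.$$
On both events in Eq. (6), $S\in[1,5]$. Its value on the first exceeds every value on the second by at least
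$$2\sqrt{\frac d{14N}}-\frac{12d}N\ge\sqrt{\frac d{14N}}.$$
The AUC is $\Phi((2S)^{-1/2})$, whose derivative is bounded away from zero on $[1,5]$. We may thus take $\gamma=c\sqrt{d/N}$. ∎

### 2.3. Matching Estimators

The constant estimate $1/2$ has error at most $1/2$, so we may assume $P<N$. Let $\hat\Sigma$ be the sample covariance of the majority class, and let $\varepsilon=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}$. Integrating Eq. (3) gives $\mathbb E\varepsilon\le C\sqrt{P/N}$.

We work in the coordinates $x\mapsto\hat\Sigma^{-1/2}x$, converting back whenever the learner is called. Weights $w$ are represented by the unit vector along $\hat\Sigma^{1/2}w$, or by zero if $w=0$. We call this their *direction*. Given the majority sample, the minority samples are independent with a law $\mathcal N(\mu,\Gamma)$. If $\varepsilon\le1/2$, then
$$\tfrac23I\preceq\Gamma\preceq2I,\qquad\|\Gamma-I\|_{\rm op}\le2\varepsilon. \tag{7}$$

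Let $u$ be the direction of $L(D_m)$, and let $\bar x_1$ be the majority sample mean. Both of our estimators have the form
$$T=\Phi\big(u^T(\hat\mu-\bar x_1)/\sqrt2\big).$$
For any choice of $\hat\mu$,
$$\mathbb E|T-\mathrm{AUC}|\le\mathbb E\big[\,|u^T(\hat\mu-\mu)|\,\mathbf 1\{\varepsilon\le\tfrac12\}\big]+C\sqrt{P/N}. \tag{8}$$
To see this, note first that $\Pr(\varepsilon>1/2)\le2\mathbb E\varepsilon$. On $\{\varepsilon\le1/2\}$, the error of $\bar x_1$ contributes at most $\sqrt{2P/N}$ in expectation. On the same event, replacing $\hat\Sigma$ by $\Sigma$ multiplies the argument of $\Phi$ by some $\rho>0$ with $|\rho^2-1|\le\varepsilon$. Finally, $|\Phi(\rho x)-\Phi(x)|\le|\log\rho|\le\varepsilon$ for all $x$.

We compute $\hat\mu$ by the Kaczmarz, or Widrow–Hoff, update. Given directions $u_j$ and vectors $y_j$, set
$$\hat\mu_{j+1}=\hat\mu_j+u_ju_j^T(y_j-\hat\mu_j). \tag{9}$$
Its classical potential analysis (see [12]) starts from
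$$|\hat\mu_{j+1}-\mu|^2=|\hat\mu_j-\mu|^2-\big(u_j^T(\hat\mu_j-\mu)\big)^2+\big(u_j^T(y_j-\mu)\big)^2.$$
Summing over $j\le q-2$ and using $|u_{q-1}|\le1$ gives the deterministic inequality
$$\sum_{j=0}^{q-1}\big(u_j^T(\hat\mu_j-\mu)\big)^2\le|\hat\mu_0-\mu|^2+\sum_{j=0}^{q-2}\big(u_j^T(y_j-\mu)\big)^2. \tag{10}$$
Successive directions need not be close, so no stability of the learner is required.

**Lemma 4.** $R_k(\Delta)\le C\big(\sqrt{P/N}+\sqrt{P/((k+1)n)}+(P/(n\Delta))^{1/4}\big)$.

*Proof.* We may assume $P\le n\Delta$. Put
$$q=\min\big\{k+1,\lceil\sqrt{P\Delta/n}\,\rceil\big\}\le\Delta,\qquad h=\lceil\Delta/q\rceil\le2\Delta/q.$$
Each $m$ in Eq. (1) can be written uniquely as $n+r+jh$, with $0\le r<h$ and $0\le j<q$.

Let $\hat\mu_0$ be the mean of the first $n+r$ minority samples. Let $u_i$ be the direction obtained by training on the majority sample and the first $n+r+ih$ minority samples. Let $y_i$ be the mean of the next $h$ minority samples. At size $m$, run Eq. (9) for $j$ steps and take $\hat\mu=\hat\mu_j$. This uses only $D_m$ and $j\le k$ refits, and $u=u_j$.

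For the analysis, realize all sizes as prefixes of one infinite minority sample, and condition on a majority sample with $\varepsilon\le1/2$. The vector $y_i$ is independent of $u_i$. By Eq. (7), the right side of Eq. (10) therefore has expectation at most $2P/n+2(q-1)/h$. Summing over the $h$ values of $r$ gives
$$\frac1\Delta\sum_m\mathbb E\big(u^T(\hat\mu-\mu)\big)^2\le\frac{4P}{qn}+\frac{2(q-1)}\Delta\le\frac{4P}{(k+1)n}+6\sqrt{\frac P{n\Delta}}.$$
The Cauchy–Schwarz inequality and Eq. (8) finish the proof. ∎

At a single sample size, we imitate smaller samples by adding noise. We borrow the device of adding and subtracting Gaussian noise to split an observation [13]. We also use the fact, exploited in sample amplification [14], that a relative change of order $P^{-1/2}$ in a Gaussian variance is hard to detect.

**Lemma 5.** $R_k(1)\le C\big(\sqrt{P/N}+P/\sqrt{nN}+\sqrt{P/((k+1)n)}+P^{3/8}/\sqrt n\big)$.

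*Proof.* Put $q=\min\{k+1,\lceil P^{1/4}\rceil\}$ and $s=1/(q\sqrt P)$. Condition on a majority sample with $\varepsilon\le1/2$, and on the deviations of the minority samples from their mean $Z_0$. Then $Z_0\sim\mathcal N(\mu,\Gamma/n)$. Let $u(z)$ be the direction returned when the minority sample is translated to have mean $z$. Draw independent $\xi_i\sim\mathcal N(0,sI/n)$, and set
$$Z_i=Z_{i-1}+\xi_i,\qquad Y_i=Z_{i-1}-\xi_i/s.$$

The estimator draws $j$ uniformly from $\{0,\dots,q-1\}$. Starting at $Z_j$, it applies Eq. (9) with the pairs $(u(Z_i),Y_i)$ for $i=j,j-1,\dots,1$, and calls the result $\hat\mu$. This takes $j\le k$ refits. Since $Y_i$ is the same function of $(Z_{i-1},Z_i)$ for every $i$, we can write
$$u(Z_0)^T(\hat\mu-\mu)=F_j(Z_0,\dots,Z_j).$$

Put $G_j=F_j(Z_{q-1-j},\dots,Z_{q-1})$. These are the successive errors of one run started at $Z_{q-1}$, so Eq. (10) gives
$$\sum_{j=0}^{q-1}\mathbb EG_j^2\le\frac{3P}n+\sum_{i=1}^{q-1}\mathbb E\big(u(Z_i)^T(Y_i-\mu)\big)^2. \tag{11}$$
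The pair $(Y_i,Z_i)$ is jointly Gaussian, and both vectors have mean $\mu$. Moreover,
$$n\,\mathrm{Cov}(Z_i)\succeq\tfrac23I,\qquad n\,\mathrm{Cov}(Y_i)\preceq\tfrac4sI,\qquad n\,\mathrm{Cov}(Y_i,Z_i)=\Gamma-I+(i-1)sI.$$
Split $Y_i-\mu$ into its regression on $Z_i$ and a centered remainder independent of $Z_i$. The regression has mean squared norm at most $\frac32(2\varepsilon+P^{-1/2})^2P/n$. The remainder has variance at most $4/(sn)$ along $u(Z_i)$. Hence Eq. (11) yields
$$\frac1q\sum_j\mathbb EG_j^2\le\frac{3P}{qn}+\frac{12\varepsilon^2P+7q\sqrt P}{n}. \tag{12}$$

It remains to pass from $G_j$ to $F_j(Z_0,\dots,Z_j)$. Put $i=q-1-j$. The increments of the paths $(Z_0,\dots,Z_j)$ and $(Z_i,\dots,Z_{i+j})$ have the same law and are independent of the starting points. The likelihood ratio of the paths is therefore $p_0/p_i$, where $p_i$ is the density of $Z_i$. Let $\alpha_1,\dots,\alpha_P$ be the eigenvalues of $is\,\Gamma^{-1}$, each at most $3/(2\sqrt P)$. Then
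$$\int\frac{p_0^2}{p_i}=\prod_l\frac{1+\alpha_l}{\sqrt{1+2\alpha_l}}\le\exp\Big(\frac12\sum_l\alpha_l^2\Big)<4.$$
By Cauchy–Schwarz, $\mathbb E|F_j(Z_0,\dots,Z_j)|\le2(\mathbb EG_j^2)^{1/2}$. Average over $j$ and apply Eq. (12). The claim follows from Eq. (8), the choice of $q$, and $\mathbb E\varepsilon\le C\sqrt{P/N}$. ∎

### 2.4. Minimax Rates

The lemmas combine into the main result.

**Proposition 1.** *For all $P\ge1$, $k\ge0$ and $nP^{-1/3}\le\Delta\le n\le N$,*
$$R_k(\Delta)\asymp\min\Big\{1,\ \sqrt{\frac PN}+\sqrt{\frac P{(k+1)n}}+\Big(\frac P{n\Delta}\Big)^{1/4}\Big\}.$$
*The first and third terms of the sum remain necessary when the learner is known.*

*Proof.* Lemma 4 and the constant estimate give the upper bound. The condition on $\Delta$ is equivalent to $(P/(n\Delta))^{1/4}\le P^{1/3}/\sqrt n$. Lemmas 1 and 3 therefore bound $R_k(\Delta)$ below by a constant times each of the three terms, truncated at 1. ∎

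**Proposition 2.** *For all $P\ge1$, $k\ge0$ and $n\le N$,*
$$R_k(1)\ge c\min\Big\{1,\ \sqrt{\frac PN}+\sqrt{\frac P{(k+1)n}}+\frac{P^{1/3}}{\sqrt n}\Big\}.$$
*If $k+1\le P^{1/4}$, and either $P\le n$ or $N\ge(k+1)P$, then*
$$R_k(1)\asymp\min\Big\{1,\ \sqrt{\frac PN}+\sqrt{\frac P{(k+1)n}}\Big\}.$$

*Proof.* The lower bound follows from Lemmas 1 and 3, since $(P/n)^{1/4}\ge\min\{1,P^{1/3}/\sqrt n\}$. For the upper bound, use Lemma 5. The condition on $k$ gives $P^{3/8}\le\sqrt{P/(k+1)}$. The term $P/\sqrt{nN}$ is at most $\sqrt{P/N}$ if $P\le n$, and at most $\sqrt{P/((k+1)n)}$ if $N\ge(k+1)P$. ∎

## 3. CONSEQUENCES FOR THE BAYESIAN AUC

We apply the bounds to three cases.

***Balanced Classes.*** If $N\asymp n$, Proposition 1 gives order $\min\{1,\sqrt{P/n}\}$ for every $k$. Dispensing with refits, as CBAUC does, costs at most a constant factor in minimax risk.

***A Rare Class.*** Let $\Delta=n$. Once the risk is below a constant, it falls as $(k+1)^{-1/2}$ until $k$ is of order $\min\{N/n,\sqrt P\}$, and then stays at the same order. For example, take $P=n$ and $N\ge n^{3/2}$. CBAUC with any prior has worst-case error bounded away from zero, and so does every method with a bounded number of refits. The estimator of Lemma 4 reaches error of order $n^{-1/4}$ with $\sqrt n$ refits. No estimator has a smaller order of error, and none reaches this order with $o(\sqrt n)$ refits. At a single prescribed size the error is at least $cn^{-1/6}$, so the averaging cannot be dropped.

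***Nearly Fixed Sample Size.*** Let $\Delta=\lceil\sqrt n\rceil$, the scale on which the count of a rare class fluctuates under random sampling. Lemmas 1, 3 and 4 hold for every $\Delta$. They show that $R_k(\Delta)\to0$ if and only if
$$P=o\big(\min\{N,\ (k+1)n,\ n^{3/2}\}\big).$$
Each refit thus adds order $n$ to the dimension that can be handled, up to the limits $N$ and $n^{3/2}$.

## 4. Conclusions

We determined how far retraining can improve on an AUC estimator that uses a single fit. Averaged over training sizes, the gain from $k$ refits is a factor of order $\sqrt{k+1}$, until the error meets one of two limits. One limit comes from the unknown covariance. The other persists when both the covariance and the learner are known.

One case remains unresolved. At a single prescribed sample size, with $k$ and $N$ very large, our bounds place the risk between the orders $P^{1/3}/\sqrt n$ and $P^{3/8}/\sqrt n$, each truncated at 1. We have not determined the exponent there. The learners in our lower bounds are also artificial. They limit guarantees that cover every linear classifier, and do not exclude better accuracy for a particular training method.
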